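# Logarithmic Loss of Polynomial-Size Semidefinite Approximations to Clarke's Jacobian over Symmetric Cones and Its Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how tightly a semidefinite representable set can enclose Clarke's generalized Jacobian, at the origin, of the projection onto an irreducible symmetric cone. The loss is measured by dilation about the center of the Jacobian. For a cone of rank $r\ge2$ and dimension $n$, we first construct an enclosure of size $4n$ that loses a factor $O(\log r)$, and we show that the customary enclosure $0\preceq W\preceq I$ loses $\Theta(n/r)$. We then prove, without any complexity assumption, that for fixed $k$ and all large $r$, every enclosure of size at most $r^k$ loses at least an absolute constant times $(\log r)/k$. As an application, the logarithmic bounds are transferred to the Jacobian of the Karush–Kuhn–Tucker (KKT) system, and the lower bound to the linear ordering polytope.

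## 1. Introduction

Let $K$ be a symmetric cone in a Euclidean space $Y$, and let $f,h,g$ be twice continuously differentiable. The program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in K \tag{1}$$

has as its KKT points the zeros of

$$F(x,y,z)=\big(\nabla f(x)+\nabla h(x)y-\nabla g(x)z,\ \ h(x),\ \ g(x)-\Pi_K(g(x)-z)\big), \tag{2}$$

where $\Pi_K$ is the metric projection.

Wang and Kong [1], extending a result of Sun [2], proved that all elements of Clarke's generalized Jacobian $\partial F$ are nonsingular under constraint nondegeneracy and a strong second-order condition. Their description of $\partial F$ contains one unspecified block $W$, taken from the Jacobian at the origin of the projection onto a smaller cone. About this block they use only $0\preceq W\preceq I$.

This suffices for nonsingularity, but it raises a question. *How much of the Jacobian is lost in this enclosure, and how much must be lost in any semidefinite enclosure of reasonable size?*

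A *spectrahedral shadow of size $s$* is an affine image of the solution set of a linear matrix inequality of order $s$. Let $\mathcal C$ be a compact convex set symmetric about a point $o$. A spectrahedral shadow $\mathcal S$ is a *$\rho$-approximation* of $\mathcal C$ if

$$\mathcal C\subseteq\mathcal S\subseteq o+\rho(\mathcal C-o). \tag{3}$$

When $K$ is an orthant, $\partial\Pi_K(0)$ is a cube. For the semidefinite cone, Malick and Sendov [3] described it as a convex hull of group orbits, and Kong, Tunçel, and Xiu [4] treated all symmetric cones. These descriptions do not give tractable constraints. Obstructions to exact semidefinite representation are known for other sets, such as nonnegative forms [5] and copositive cones over symmetric cones of rank at least five [6]. They do not bound $\rho$ away from one.

When only orderings of real numbers are involved, a related problem is the advantage over random for maximum acyclic subgraph. Charikar, Makarychev, and Makarychev [7] approximated it within a logarithmic factor. Hardness results under complexity assumptions appear in [8, 9]. We know of no earlier logarithmic lower bound for arbitrary polynomial-size semidefinite relaxations of that problem, and of no earlier study of (3) for Clarke's Jacobian.

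For an irreducible cone of rank $r\ge 2$ and dimension $n$, we obtain three results on $\partial\Pi_K(0)$.

- It has an explicit $O(\log r)$-approximation of size $4n$ (Theorem 1).
- The operator interval approximates it with a factor of exact order $n/r$ (Theorem 2).
- For fixed $k$ and large $r$, every approximation of size at most $r^k$ has $\rho\ge(\ln r)/(Ck)$, where $C$ is absolute (Theorem 3).

Thus the best factor at polynomial size has order $\log r$.

The upper bounds adapt known tools. Theorem 1 combines the cut-norm comparison of [7] with the noncommutative Grothendieck inequality [10], whose semidefinite form is due to Naor, Regev, and Vidick [11]. The upper bound in Theorem 2 adapts an argument of Corrêa, Lami, and Palazuelos [12] for bipartite quantum states.

The main new ingredient is the linear function of Proposition 3. It encodes a logarithmic gap example as in [7, 8], and it projects first-order coefficients onto a constraint subspace as in [13, 14]. We combine it with pseudo-densities in the style of [15–17] and with the method of Lee, Raghavendra, and Steurer [18]. We need that method for large alphabets, so we prove the required version.

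Section 2 collects the preliminaries. Section 3 proves the three results, and Section 4 gives the application.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences, $[m]=\{1,\dots,m\}$, and $\operatorname{sgn}0=0$. An affine image of a $\rho$-approximation is a $\rho$-approximation of the image, with the same size.

The following consequence of semidefinite duality is standard; see [19].

**Lemma 1.** *Let $\mathcal S$ be a spectrahedral shadow of size $s$. One can assign positive semidefinite matrices of order $s+1$, $Y_w$ to each $w\in\mathcal S$ and $X_\lambda$ to each affine function $\lambda\ge0$ on $\mathcal S$, so that $\lambda(w)=\operatorname{tr}(X_\lambda Y_w)$.*

Define the polytope

$$\mathcal G_N=\operatorname{conv}\big\{(\operatorname{sgn}(x_i-y_j))_{i,j\in[N]}:\ x,y\in\mathbb R^N\big\},$$

which is symmetric about $0$. The next lemma is the classical logarithmic bound for triangular truncation; compare [7, 20].

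**Lemma 2.** $\mathcal G_N\subseteq2\lceil\log_22N\rceil\operatorname{conv}\{uv^{T}:u,v\in[-1,1]^N\}$.

*Proof.* Replace the numbers $x_i,y_j$ by their ranks among the distinct values, written with $\lceil\log_22N\rceil$ binary digits. Let $x^{(l)}$ be the $l$th digit of $x$, and let $x^{<l}$ be the word preceding it. Give all binary words independent random signs $\epsilon$. Then

$$\operatorname{sgn}(x_i-y_j)=\sum_l\mathbb E\Big[\epsilon_{x_i^{<l}}\,\epsilon_{y_j^{<l}}\big(x_i^{(l)}-y_j^{(l)}\big)\Big].$$

Each bracket is a difference of two matrices of the required form. □

### 2.1. Euclidean Jordan Algebras

We refer to [21] for the facts used here. Until Section 4, $\mathbb V$ is a simple Euclidean Jordan algebra of rank $r\ge2$ and dimension $n=r+dr(r-1)/2$. Its unit is $e$, its cone of squares is $K$, and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Put $\kappa=n/r$, and let $\|x\|_\infty$ be the largest absolute eigenvalue of $x$.

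The space $\operatorname{Sym}(\mathbb V)$ of self-adjoint operators carries the inner product $\operatorname{Tr}(WW')$. Its Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Write $L(x)y=x\circ y$ and

$$P(x,y)=L(x)L(y)+L(y)L(x)-L(x\circ y),\qquad P(x)=P(x,x).$$

The fundamental formula is $P(P(x)y)=P(x)P(y)P(x)$.

For a Jordan frame $c_1,\dots,c_r$, the operators $P(c_i)$ and $2P(c_i,c_j)$, $i<j$, are the orthogonal projections onto the Peirce spaces. These have dimensions $1$ and $d$, so

$$\operatorname{Tr}L(x)=\kappa\operatorname{tr}x,\qquad\operatorname{Tr}P(x)=\tfrac d2(\operatorname{tr}x)^2+(1-\tfrac d2)\|x\|^2. \tag{4}$$

In particular, $\sum_kb_k^2=\kappa e$ for every orthonormal basis $(b_k)$.

Let $\mathcal T$ be the linear map on $\operatorname{Sym}(\mathbb V)$ determined by $\mathcal T(x\otimes x)=P(x)$.

**Lemma 3.** *The map $\mathcal T$ is self-adjoint, its eigenvalues belong to $\{1,-d/2\}$, and $\mathcal T^{-1}=\frac2d\mathcal T+(1-\frac2d)\mathrm{id}$.*

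*Proof.* The expression $\langle P(x)y,y\rangle=2\|x\circ y\|^2-\langle x^2,y^2\rangle$ is symmetric in $x,y$, so $\mathcal T$ is self-adjoint. For $x=z^2$, the fundamental formula and (4) give

$$\operatorname{Tr}(P(x)P(y))=\operatorname{Tr}P(P(z)y)=\tfrac d2\langle x,y\rangle^2+(1-\tfrac d2)\langle P(x)y,y\rangle.$$

The outer expressions are polynomials, so they agree for all $x$. Hence $\mathcal T^2=\frac d2\mathrm{id}+(1-\frac d2)\mathcal T$, and the other claims follow. □

Haagerup's theorem [10] states that, for a bilinear form $B'$ on the complex matrices with the operator norm, there are states $\phi_i,\psi_i$ such that

$$|B'(x,y)|\le\|B'\|\big(\phi_1(x^*x)+\phi_2(xx^*)\big)^{1/2}\big(\psi_1(y^*y)+\psi_2(yy^*)\big)^{1/2}. \tag{5}$$

**Lemma 4.** *Let $B$ be a bilinear form on $\mathbb V$ with $|B(x,y)|\le\|x\|_\infty\|y\|_\infty$. If $\sum x_k^2\preceq e$ and $\sum y_k^2\preceq e$, then $\sum B(x_k,y_k)\le8$.*

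*Proof.* For the exceptional algebra, $\sum B(x_k,y_k)\le\sum\|x_k\|\|y_k\|\le\operatorname{tr}e=3$.

Every other $\mathbb V$ is a unital subalgebra of an algebra of complex Hermitian matrices. The orthogonal projection $E$ onto $\mathbb V$ is unital, and it is positive because $K$ is self-dual. It therefore contracts the operator norm. The complex bilinear extension of $B(E\cdot,E\cdot)$ has norm at most $4$. Apply (5) and the Cauchy–Schwarz inequality. □

### 2.2. The Centered Jacobian

Put $\mathcal B=\mathcal B(\mathbb V)=2\partial\Pi_K(0)-I$. For a spectral decomposition $a=\sum a_ic_i$, define

$$\operatorname{Sg}(a)=\sum_{i,j=1}^r\operatorname{sgn}(a_i+a_j)P(c_i,c_j).$$

This is the sign of the operator $L(a)$. The following is a reformulation of the descriptions in [3, 4].

**Proposition 1.** *We have $\mathcal B=\operatorname{conv}\{\operatorname{Sg}(a):a\in\mathbb V\}$. In particular, $\mathcal B=-\mathcal B$.*

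*Proof.* By [22], $\Pi_K$ is differentiable exactly at the invertible elements $x=\sum\lambda_ic_i$, and there

$$2\Pi_K'(x)-I=\sum_{i,j}\frac{\lambda_i+\lambda_j}{|\lambda_i|+|\lambda_j|}P(c_i,c_j). \tag{6}$$

By positive homogeneity, $\mathcal B$ is the closed convex hull of these operators. Write $x=x_+-x_-$ with $x_\pm=\Pi_K(\pm x)$. Comparing coefficients shows that (6) equals $\int_0^1\operatorname{Sg}(tx_+-(1-t)x_-)\,dt$. The set of all $\operatorname{Sg}(a)$ is compact, so one inclusion follows.

Conversely, if $a$ is invertible, take $\lambda_i=\operatorname{sgn}(a_i)t^{|a_i|}$ in (6) and let $t\to\infty$. The limit is $\operatorname{Sg}(a)$. For general $a$, the operator $\operatorname{Sg}(a)$ is the average of $\operatorname{Sg}(a+\varepsilon e)$ and $\operatorname{Sg}(a-\varepsilon e)$ for small $\varepsilon>0$. □

**Proposition 2.** *If $2N\le r$, then $\mathcal G_N$ is a linear image of $\mathcal B$.*

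*Proof.* Fix a Jordan frame $(c_i)$ and set $\Gamma(W)_{ij}=\langle c_i,(\mathcal T^{-1}W)c_{N+j}\rangle$. For any spectral decomposition $a=\sum a_sc_s'$,

$$\Gamma(\operatorname{Sg}(a))_{ij}=\sum_{s,t}\operatorname{sgn}(a_s+a_t)\langle c_i,c_s'\rangle\langle c_{N+j},c_t'\rangle.$$

For each $i$, the numbers $\langle c_i,c_s'\rangle$ form a probability vector. Independently choose $x_i=a_s$ with probability $\langle c_i,c_s'\rangle$, and $y_j=-a_t$ with probability $\langle c_{N+j},c_t'\rangle$. The displayed entry is then $\mathbb E\operatorname{sgn}(x_i-y_j)$, so $\Gamma(\mathcal B)\subseteq\mathcal G_N$.

Taking $a=\sum x_ic_i-\sum y_jc_{N+j}$ gives the reverse inclusion. □

## 3. Semidefinite Approximations and Their Optimality

### 3.1. A Logarithmic Approximation

Define

$$\mathcal N=\Big\{\sum_kP(x_k,y_k):\ \sum_kx_k^2\preceq e,\ \ \sum_ky_k^2\preceq e\Big\}.$$

Write a positive semidefinite operator $Z$ on $\mathbb V\oplus\mathbb V$ as $\sum(x_k,y_k)\otimes(x_k,y_k)$. This shows that $\mathcal N$ consists of the operators $\frac12\mathcal T(Z_{12}+Z_{21})$ with

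$$Z\succeq0,\qquad L\big(e-\mathcal T(Z_{11})e\big)\succeq0,\qquad L\big(e-\mathcal T(Z_{22})e\big)\succeq0. \tag{7}$$

Thus $\mathcal N$ is a spectrahedral shadow of size $4n$.

**Theorem 1.** *We have $\mathcal N\subseteq120\,\mathcal B$ and $\mathcal B\subseteq2\lceil\log_22r\rceil\mathcal N$. Consequently, $\partial\Pi_K(0)$ has a $240\lceil\log_22r\rceil$-approximation of size $4n$.*

*Proof.* For an idempotent $p$, both $2P(p)-I=\operatorname{Sg}(3p-2e)$ and $I$ belong to $\mathcal B$. Hence $P(p)\in\mathcal B$.

If $0\preceq x\preceq e$, then $x=\int_0^1p_t\,dt$ with nested idempotents $p_t$. Since

$$2P(p_s,p_t)=P(p_s)+P(p_t)-P(p_s-p_t),$$

integration gives $P(x)\in\frac32\mathcal B$. For $\|x\|_\infty,\|y\|_\infty\le1$, it follows that

$$P(x)=2P(x_+)+2P(x_-)-P(x_++x_-)\in\tfrac{15}2\mathcal B,$$

$$P(x,y)=P\big(\tfrac{x+y}2\big)-P\big(\tfrac{x-y}2\big)\in15\,\mathcal B.$$

Apply Lemma 4 to $B(x,y)=\operatorname{Tr}(QP(x,y))$, suitably normalized. The support function of $\mathcal N$ at any $Q$ is then at most $120$ times that of $\mathcal B$, which proves the first inclusion.

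For the second, apply Lemma 2 to the matrix $(\operatorname{sgn}(a_i+a_j))$. For $u,v\in[-1,1]^r$ we have

$$\sum_{i,j}u_iv_jP(c_i,c_j)=P\Big(\sum u_ic_i,\sum v_jc_j\Big)\in\mathcal N.$$

Proposition 1 completes the proof. □

### 3.2. The Operator Interval

After centering, the enclosure $0\preceq W\preceq I$ becomes $\mathcal O=\{W:-I\preceq W\preceq I\}\supseteq\mathcal B$.

**Theorem 2.** *The least $\rho$ with $\mathcal O\subseteq\rho\mathcal B$ satisfies $C^{-1}n/r\le\rho\le720\,n/r$.*

*Proof. Upper bound.* Let $W\in\mathcal O$ and $W'=\mathcal T^{-1}W$. For an orthonormal basis $(b_k)$, we have $W=\sum P(b_k,W'b_k)$ and $\sum b_k^2=\kappa e$. It suffices to show that

$$\sum_k(W'b_k)^2\preceq36\kappa e, \tag{8}$$

because then $W\in6\kappa\mathcal N\subseteq720\kappa\mathcal B$.

Let $c$ be a primitive idempotent. The projection $E=I-P(e-c)$ has rank $2\kappa-1$, and $L(c)\preceq E$. Therefore

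$$\Big\langle\sum(W'b_k)^2,c\Big\rangle=\operatorname{Tr}(W'L(c)W')\le\|EW'\|_F^2.$$

Put $M=\mathcal TW$ and $Z=\frac12(EM+ME)$, so that $\|Z\|_F\le\|EM\|_F$. For $z\in\ker E$, the fundamental formula gives $EP(z)=0$. Hence $\langle(\mathcal TZ)z,z\rangle=\operatorname{Tr}(ZP(z))=0$. So $\mathcal TZ$ has zero compression to $\ker E$, and its rank is at most $4\kappa$. By Lemma 3,

$$\|EM\|_F^2=\operatorname{Tr}(W\,\mathcal TZ)\le\|\mathcal TZ\|_*\le2\sqrt\kappa\max(1,d/2)\|EM\|_F.$$

The formula for $\mathcal T^{-1}$ now gives

$$\|EW'\|_F\le\tfrac2d\|EM\|_F+\|EW\|_F\le(4+\sqrt2)\sqrt\kappa.$$

This proves (8).

*Lower bound.* For every $Q$ we have $\|Q\|_*\le\rho\max_{W\in\mathcal B}\operatorname{Tr}(QW)$.

If $r=2$, then $\mathcal B$ is the convex hull of $\pm I$ and the operators $\pm(2c\otimes c-I)$ with $c$ primitive. Take a traceless $Q$ with eigenvalues $\pm1$ and at most one zero eigenvalue. This gives $\rho\ge(n-1)/2$. The exceptional algebra is covered by $\rho\ge1$.

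The remaining algebras consist of Hermitian matrices over $\mathbb R$, $\mathbb C$, or $\mathbb H$. Each $\operatorname{Sg}(a)$ is determined by a unitary matrix and one of at most $3^{r^2}$ sign patterns. For a fixed pattern, it is $4$-Lipschitz in the unitary matrix, in operator norms. A volume bound therefore covers these operators by $3^{r^2}(C/\varepsilon)^{4r^2}$ Frobenius balls of radius $\varepsilon\sqrt n$, for $0<\varepsilon\le2$.

Let $Q$ be standard Gaussian in $\operatorname{Sym}(\mathbb V)$. Dudley's entropy inequality [23] gives $\mathbb E\max_{\mathcal B}\operatorname{Tr}(QW)\le Cr\sqrt n$. On the other hand, $\mathbb E\|Q\|_*\ge C^{-1}n^{3/2}$. Hence $\rho\ge C^{-1}n/r$. □

### 3.3. A Linear Function with a Logarithmic Gap

Let $q$ be a sufficiently large power of two, and put

$$R=q^{24},\qquad m=R^{40}.$$

Let $\Sigma$ be the field with $R$ elements. We identify it additively with a binary vector space with dot product $a\cdot b$. All finite sets carry the uniform probability measure, and inner products of functions refer to that measure.

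The characters of $\Sigma^m$ are $(-1)^{\sum_v\alpha_v\cdot\ell_v}$. The *degree* $\deg\alpha$ is the number of nonzero $\alpha_v$. A function has degree at most $\nu$ if it is a combination of characters of degree at most $\nu$. A *pseudo-density of order $\nu$* is a function $D$ with $\mathbb ED=1$ and $\mathbb E[Dg^2]\ge0$ for all $g$ of degree at most $\nu$.

For $\ell\in\Sigma^m$ and $\theta\in[-1,1]^m$, define a function on $[m]\times\Sigma$ by

$$\chi(\ell,\theta)_{(v,a)}=\theta_v(-1)^{a\cdot\ell_v}.$$

We write $\chi(\ell)$ when all $\theta_v=1$.

**Lemma 5.** *There is an orthogonal projection $\Theta$ on $\mathbb R^{[m]\times\Sigma}$ with the following properties.*

(a) *The matrix of the absolute values of its entries has operator norm at most $1$.*

(b) *$\|\Theta\chi(\ell,\theta)\|^2\le4\ln(4R)/R$ for all $\ell$ and $\theta$.*

(c) *For each integer $1\le\nu\le R/16$, there is a pseudo-density $D$ of order $\nu$ with $|D|\le(mR)^{2\nu}$ and $\mathbb E_\ell\big[D(\ell)\|\Theta\chi(\ell)\|^2\big]=1-1/R$.*

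*Proof.* Call $(v,a)$ with $a\ne0$ a *slot of block $v$*. Distribute the slots independently and uniformly among $m$ classes. A set of slots is *even* if it meets every class in an even number of elements. With positive probability:

$(\ast)$ Every nonempty even set meeting $s\le R$ blocks has fewer than $5s/2$ slots.

To see this, fix $s$ and a number of slots $j\ge5s/2$. Necessarily $j\le R^2$. There are at most $m^s(sR)^j\le R^{18j}$ candidate sets. In an even set, at least $j/2$ slots repeat the class of an earlier slot. This has probability at most $2^j(j/m)^{j/2}\le2^jR^{-19j}$. So the failure probability is at most $R\sum_{j\ge3}(2/R)^j<1$.

Fix classes satisfying $(\ast)$, and give each slot $\xi$ a sign $\epsilon_\xi$. If $\xi,\xi'$ lie in the same class $\omega$, put $\Theta_{\xi\xi'}=\epsilon_\xi\epsilon_{\xi'}/|\omega|$. All other entries are zero. This is an orthogonal projection. So is the matrix of its absolute values, which proves (a).

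Choose the signs independently at random. For fixed $\ell$ and $\theta\in\{\pm1\}^m$, the number $mR\|\Theta\chi(\ell,\theta)\|^2$ is a sum of at most $m$ independent terms $Z_\omega^2$, where $Z_\omega$ is a normalized sum of random signs. Since $\mathbb E\exp(Z_\omega^2/4)\le\sqrt2$, this number exceeds $4m\ln(4R)$ with probability at most $2^{m/2}(4R)^{-m}$. There are $(2R)^m$ pairs $(\ell,\theta)$, so one choice of signs works for all of them. Convexity in $\theta$ gives (b).

For an even set $J$, put $\alpha(J)_v=\sum_{(v,a)\in J}a$ and $\epsilon_J=\prod_{\xi\in J}\epsilon_\xi$. If $J$ meets block $v$ and $\alpha(J)_v=0$, then it contains at least three slots of that block. By $(\ast)$, a nonempty even set meeting $s\le R$ blocks therefore satisfies

$$s<4\deg\alpha(J). \tag{9}$$

Let $\mathcal F$ consist of the even sets that meet at most $8\nu$ blocks and have $\deg\alpha(J)\le2\nu$. Applying (9) to symmetric differences gives two facts:

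- The map $J\mapsto\alpha(J)$ is injective on $\mathcal F$.
- If $J,J'\in\mathcal F$ and $\deg\alpha(J\triangle J')\le2\nu$, then $J\triangle J'\in\mathcal F$.

Define

$$D(\ell)=\sum_{J\in\mathcal F}\epsilon_J(-1)^{\sum_v\alpha(J)_v\cdot\ell_v}.$$

By injectivity, $\mathbb ED=1$ and $|D|\le(mR)^{2\nu}$.

On characters of degree at most $\nu$, the relation "$\alpha+\alpha'=\alpha(J)$ for some $J\in\mathcal F$" is an equivalence relation. The corresponding entry of the moment matrix of $D$ is $\epsilon_J$, and all other entries vanish. Since $\epsilon_{J\triangle J'}=\epsilon_J\epsilon_{J'}$, each diagonal block has the form $uu^T$. Thus $D$ is a pseudo-density of order $\nu$.

Finally, for $\xi,\xi'$ in the same class, $\{\xi\}\triangle\{\xi'\}\in\mathcal F$. Hence $\mathbb E[D\chi(\ell)_\xi\chi(\ell)_{\xi'}]=\epsilon_\xi\epsilon_{\xi'}$. Summing over the classes, which contain $m(R-1)$ slots in total, gives (c). □

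We now turn each $\ell$ into an ordering. Let $\Omega$ be the set of the $R^6$ polynomials of degree at most five over $\Sigma$. Fix a map $\tau:\Sigma\to[q]$ whose fibers have equal size. For random $p\in\Omega$, the variables $\tau(p(b))$, $b\in\Sigma$, are uniform and six-wise independent. Put

$$U=[m]\times\Omega,\qquad x^\ell_{(v,p)}=\tau(p(\ell_v)).$$

The next matrix has bounded value on all orderings, although the pseudo-density assigns it a value of order $\ln q$.

**Proposition 3.** *There is a matrix $A\in\mathbb R^{U\times U}$ such that*

$$\sum_{i,j}A_{ij}\operatorname{sgn}(x_i-y_j)\le240\qquad\text{for all }x,y\in\mathbb R^U, \tag{10}$$

*and, for a number $\gamma\ge\frac2\pi\ln q-3$ and all $\ell\in\Sigma^m$,*

$$\varphi(\ell):=\sum_{i,j}A_{ij}\operatorname{sgn}(x_i^\ell-x_j^\ell)=\gamma\|\Theta\chi(\ell)\|^2. \tag{11}$$

*Proof.* **Construction.** Let $\mathcal H=L^2([q])$. For $f:\Omega\to\mathbb R$ and $b\in\Sigma$, define $f^b\in\mathcal H$ by

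$$f^b(s)=\mathbb E[f\mid\tau(p(b))=s]-\mathbb Ef.$$

The functions $p\mapsto f^b(\tau(p(b)))$ are the projections of $f$ onto mutually orthogonal subspaces. Hence $\sum_b\|f^b\|^2\le\|f\|_2^2$.

For $f:U\to\mathbb R$, put $f_v=f(v,\cdot)$ and define an $\mathcal H$-valued function on $[m]\times\Sigma$ by

$$(\Phi f)_{(v,a)}=\sum_b(-1)^{a\cdot b}f_v^b. \tag{12}$$

Parseval's identity gives $\|\Phi f\|\le\|f\|_\infty$. The same holds if any terms $f_v^b$ are omitted from (12).

Let $H$ be the operator on $\mathcal H$ with matrix $H_{st}=1/(\pi(s-t))$ for $s\ne t$ and zero diagonal. Hilbert's inequality gives $\|H\|\le1$. Set

$$A(f,g)=\langle\Phi f,(\Theta\otimes H)\Phi g\rangle,\qquad A_{ij}=A(1_{\{i\}},1_{\{j\}}).$$

**Proof of (11).** The indicator of $\{i:x_i^\ell=s\}$ is mapped by $\Phi$ to $\chi(\ell)\otimes(1_{\{s\}}-1/q)$. So (11) holds with

$$\gamma=\frac1q\sum_{s,t}\operatorname{sgn}(s-t)(E_0HE_0)_{st},$$

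where $E_0$ is the projection onto functions of mean zero.

With $H$ in place of $E_0HE_0$, this expression equals $\frac2{\pi q}\sum_{j<q}\frac{q-j}j\ge\frac2\pi(\ln q-1)$. The replacement changes it by at most $2$, because $\|H-E_0HE_0\|_*\le2$ and the sign matrix has operator norm at most $q$.

**Exceptional labels.** To prove (10), fix $x,y$. In each block $v$, sort $\Omega$ by $x_{(v,\cdot)}$, breaking ties arbitrarily. Consider the dyadic intervals $I$ of this order. Those of level $l$ have measure $\mu(I)=2^{-l}$. Define

$$\Lambda_v=\big\{b:\ \|(1_I)^b\|_\infty>\mu(I)^{5/6}\text{ for some dyadic }I\big\}.$$

Since $\|(1_I)^b\|_\infty\le q\mu(I)$, only intervals with $\mu(I)>q^{-6}$ can contribute. There are fewer than $2q^6$ of them. A contributing pair has $\|(1_I)^b\|^2>\mu(I)^{5/3}/q$. By Bessel's inequality, each interval therefore contributes at most $q^5$ labels, and

$$|\Lambda_v|\le2q^{11}.$$

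Split (12) as $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ retains the terms with $b\in\Lambda_v$. Using $y$ in place of $x$, obtain a second splitting $\Phi=\Psi_1+\Psi_2$. Write $A=A'+A''$, where

$$A'(f,g)=\langle\Phi_1f,(\Theta\otimes H)\Phi g\rangle+\langle\Phi_2f,(\Theta\otimes H)\Psi_1g\rangle,$$

$$A''(f,g)=\langle\Phi_2f,(\Theta\otimes H)\Psi_2g\rangle.$$

Suppose that $|f|,|g|\le1$. For each $s\in[q]$, the $s$-coordinate of $\Phi_1f$ is a sum of at most $2q^{11}$ vectors $2\chi(\ell,\theta)$. The same is true of $\Psi_1g$. By Lemma 5(b),

$$|A'(f,g)|\le16q^{11}\sqrt{\ln(4R)/R}=16q^{-1}\sqrt{\ln(4R)}.$$

As $|U|=R^{46}$, Lemma 2 bounds the contribution of $A'$ to (10) by $C(\ln q)^{3/2}/q$. This is less than $1$ for large $q$.

**The remaining labels.** Fix a block $v$ and a dyadic interval $I$. Put

$$G(p)=\sum_{b\notin\Lambda_v}(1_I)^b(\tau(p(b))),\qquad\sigma=\|G\|_2,\qquad M=\mu(I)^{5/6}.$$

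The summands are centered, six-wise independent, and bounded by $M$. Expanding the sixth power gives

$$\mathbb EG^6\le M^4\sigma^2+25M^2\sigma^4+15\sigma^6,$$

so $\|G\|_6\le2(\sigma+M)$. Since $G$ is an orthogonal projection of $1_I$, Hölder's inequality yields

$$\sigma^2=\mathbb E[1_IG]\le2M(\sigma+M).$$

Thus $\sigma\le3\mu(I)^{5/6}$.

For $\xi=(v,a)$, define $u_l(\xi)\ge0$ by

$$u_l(\xi)^2=\sum_{I\text{ of level }l}\big\|(\Phi_21_{\{v\}\times I})_\xi\big\|^2.$$

Define $w_l$ in the same way from $\Psi_2$ and the intervals for $y$. By Parseval's identity and the bound on $\sigma$,

$$\|u_l\|^2,\ \|w_l\|^2\le9\cdot2^{-2l/3}. \tag{13}$$

The last step is a discrete form of Young's estimate for Stieltjes integrals [24]. For blocks $v,v'$, consider the sorted matrix $\operatorname{sgn}(x_{(v,p)}-y_{(v',p')})$. It is nondecreasing in $p$ and nonincreasing in $p'$. Partition it into maximal dyadic squares $I\times J$ on which it is constant.

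For $l\ge1$, the squares of level $l-1$ lie on fewer than $2^l$ antidiagonals. Each antidiagonal contains at most two nonconstant squares, since the values are monotone along it and belong to $\{-1,0,1\}$. The partition therefore has at most $2^{l+3}$ squares of level $l$.

For $\xi=(v,a)$ and $\xi'=(v',a')$, the Cauchy–Schwarz inequality over these squares gives

$$\sum_{I\times J\text{ of level }l}\Big|\big\langle(\Phi_21_{\{v\}\times I})_\xi,\ H(\Psi_21_{\{v'\}\times J})_{\xi'}\big\rangle\Big|\le2^{(l+3)/2}u_l(\xi)w_l(\xi').$$

Multiply by $|\Theta_{\xi\xi'}|/(mR)$ and sum over $\xi,\xi',l$. By Lemma 5(a) and (13), the contribution of $A''$ to (10) is at most

$$\sum_{l\ge0}2^{(l+3)/2}\cdot9\cdot2^{-2l/3}<234.$$

This proves (10). □

### 3.4. A Lower Bound for All Semidefinite Approximations

For $z\in\Sigma^{[m]\times[T]}$ and $S\in[T]^m$, write $z_S=(z_{v,S_v})_{v\in[m]}$. The following lemma is a large-alphabet version of the theorem in [18], and its proof follows the strategy of that paper.

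**Lemma 6.** *Let $f:\Sigma^m\to[0,1]$. Let $D$ be a pseudo-density of order $\nu$ with $|D|\le\Delta$ and $\mathbb E[Df]\le-\frac12$. Suppose that $f(z_S)=\operatorname{tr}(X_SY_z)$ for all $S,z$, where $X_S,Y_z$ are positive semidefinite of order at most $s$. Then, with $h=\lfloor16\Delta\ln(256\Delta^2s)\rfloor+1$,*

$$64\,s\Delta\,(hm/T)^{(\nu+1)/2}>1. \tag{14}$$

*Proof.* Restricting to the range of $\mathbb E_SX_S$ and applying a congruence, we may assume that $\mathbb E_SX_S=I$. Then $\operatorname{tr}Y_z\le1$.

Call $S$ *good* if $\operatorname{tr}X_S\le2s$. At least half of all $S$ are good. Put

$$M(z)=\mathbb E_S\big[1_{\{S\text{ good}\}}D(z_S)X_S\big].$$

Then $\|M(z)\|\le\Delta$ and $\mathbb E_z\operatorname{tr}(M(z)Y_z)\le-\frac14$. Consequently,

$$\Pr_z\big[\lambda_{\min}(M(z))\le-\tfrac18\big]\ge\frac1{8\Delta}. \tag{15}$$

The matrix function $B=(I-M/\Delta)^h$ has degree at most $hm$. Write $\|B\|_2^2=\mathbb E_z\|B(z)\|_F^2$. For each $S$, split its character expansion as $B=B_S'+B_S''$, where $B_S'$ contains the characters involving at most $\nu$ of the coordinates $(v,S_v)$.

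A character of degree at most $hm$ is assigned to $B_S''$ with probability at most $\eta^2$, where $\eta=(hm/T)^{(\nu+1)/2}$. Hence $\mathbb E_S\|B_S''\|_2\le\eta\|B\|_2$.

Fixing the unselected coordinates shows that $\mathbb E_z[D(z_S)\|X_S^{1/2}B_S'\|_F^2]\ge0$. For good $S$, replacing $B_S'$ by $B$ changes this expectation by at most

$$2s\Delta\|B_S''\|_2\|B+B_S'\|_2\le4s\Delta\|B_S''\|_2\|B\|_2.$$

Averaging over $S$ gives $\mathbb E\operatorname{tr}(MB^2)\ge-4s\Delta\eta\|B\|_2^2$. If (14) fails, then

$$\mathbb E_z\sum_\lambda\big(\lambda+\tfrac1{16}\big)(1-\lambda/\Delta)^{2h}\ge0,$$

where $\lambda$ runs over the eigenvalues of $M(z)$.

Put $t=1/(16\Delta)$, and note that $\Delta\ge1$. By (15), the negative terms contribute at most $-\frac t8(1+2t)^{2h}$. The positive terms contribute at most $\frac s{8t}(1+t)^{2h}$. Therefore

$$ht\le2h\ln\frac{1+2t}{1+t}\le\ln(s/t^2),$$

contrary to the choice of $h$. □

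**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix an integer $k\ge1$, and let $N$ and $r$ be sufficiently large in terms of $k$.*

(i) *Every $\rho$-approximation of $\mathcal G_N$ of size at most $N^k$ has $\rho\ge(\ln N)/(Ck)$.*

(ii) *For every irreducible symmetric cone $K$ of rank $r$, every $\rho$-approximation of $\partial\Pi_K(0)$ of size at most $r^k$ has $\rho\ge(\ln r)/(Ck)$.*

*Proof.* Put $\nu=7k$. Let $q$ be the largest power of two for which

$$\Delta:=(mR)^{2\nu}=q^{1968\nu}\le N^{1/4}.$$

For large $N$ we have $\ln q\ge(\ln N)/(Ck)$ and $\nu\le R/16$. Lemma 5(c) and (11) then provide a pseudo-density $D$ of order $\nu$ with $|D|\le\Delta$ and $\mathbb E[D\varphi]\ge\frac12\ln q$.

Suppose that $\mathcal S$ is a $\rho$-approximation of $\mathcal G_N$ of size at most $N^k$, with $1\le\rho\le(\ln q)/960$. Put $T=\lfloor N/R^{46}\rfloor$, and regard $[m]\times[T]\times\Omega$ as a subset of $[N]$.

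For $z\in\Sigma^{[m]\times[T]}$, give the index $(v,i,p)$ the position $\tau(p(z_{v,i}))$, and give all other indices the position $0$. Using these positions for both rows and columns defines a point $w_z\in\mathcal G_N\subseteq\mathcal S$.

For $S\in[T]^m$, let $A_S$ be a copy of $A$ on the indices $(v,S_v,p)$, extended by zero. By (10), the affine function

$$\lambda_S(w)=\frac12-\frac1{480\rho}\sum_{i,j}(A_S)_{ij}w_{ij}$$

is nonnegative on $\mathcal S$. Moreover, $\lambda_S(w_z)=f(z_S)$, where $f=\frac12-\varphi/(480\rho)$. This function takes values in $[0,1]$ and has $\mathbb E[Df]\le-\frac12$. By Lemmas 1 and 6, inequality (14) holds with $s=N^k+1$.

For this $s$ we have $h\le CkN^{1/4}\ln N$. Since $R^{86}\le\Delta$, it follows for large $N$ that

$$hm/T\le2hR^{86}/N\le N^{-1/3}.$$

The left side of (14) is thus at most $128N^{k+1/4-(7k+1)/6}$, which tends to zero. This contradiction proves (i).

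For (ii), apply Proposition 2 with $N=\lfloor r/2\rfloor$. For large $r$ we have $r^k\le N^{2k}$, so (i) applies. □

## 4. Application

We return to problem (1). Now $K$ may be any symmetric cone, and each simple component of $Y$ carries its trace inner product.

**Theorem 4.** *Let $(x^*,y^*,z^*)$ be a KKT point of (1). Let $\delta$ be the largest number of zero eigenvalues of $g(x^*)-z^*$ in one simple component of $Y$, and assume $\delta\ge1$. Then $\partial F(x^*,y^*,z^*)$ is centrally symmetric, and the following statements hold.*

(i) *It has a $240\lceil\log_22\delta\rceil$-approximation of size at most $4\dim Y$.*

(ii) *If $k\ge1$ is an integer and $\delta$ is sufficiently large in terms of $k$, every $\rho$-approximation of size at most $\delta^k$ has $\rho\ge(\ln\delta)/(Ck)$.*

*Proof.* Let $u=\sum\lambda_ic_i$ be the part of $g(x^*)-z^*$ in one simple component. Let $\mathbb V_\beta$ be the range of $P(\sum_{\lambda_i=0}c_i)$. If nonzero, it is a simple algebra whose rank is the number of zero eigenvalues of $u$. In this component, the formula of [4] reads

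$$2\partial\Pi_K(u)-I=W_u+\mathcal B(\mathbb V_\beta). \tag{16}$$

Here $W_u$ is the sum in (6) over the pairs $(\lambda_i,\lambda_j)\ne(0,0)$, and operators on $\mathbb V_\beta$ are extended by zero.

Formula (16) also follows directly from (6). For one inclusion, pass to convergent Jordan frames along invertible points tending to $u$. For the other, use the points $u+tw$ with $w$ invertible in $\mathbb V_\beta$ and $t\downarrow0$.

The map $(x,y,z)\mapsto g(x)-z$ has a surjective derivative. By the chain rule of [25], restated in [1, Lemma 1], the set $\partial F(x^*,y^*,z^*)$ is an affine image of $\partial\Pi_K(g(x^*)-z^*)$. This affine map is injective, because its argument is the last diagonal block of its value. So $\partial F(x^*,y^*,z^*)$ is affinely isomorphic to the product of the bodies $\mathcal B(\mathbb V_\beta)$.

Factors of rank one are intervals. Applying Theorem 1 to the other factors proves (i). Projecting onto a factor of rank $\delta$ and applying Theorem 3 proves (ii). □

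The lower bound also applies to the linear ordering polytope

$$\mathcal L_M=\operatorname{conv}\big\{(\operatorname{sgn}(\sigma(i)-\sigma(j)))_{i,j}:\ \sigma\text{ a permutation of }[M]\big\}.$$

Its support function measures the advantage of the best ordering over a random one.

**Corollary 1.** *For a fixed integer $k\ge1$ and all large $M$, every $\rho$-approximation of $\mathcal L_M$ of size at most $M^k$ has $\rho\ge(\ln M)/(Ck)$.*

*Proof.* A matrix $(\operatorname{sgn}(x_i-y_j))$ with ties is the average of two such matrices without ties. Hence $\mathcal G_{\lfloor M/2\rfloor}$ is a coordinate projection of $\mathcal L_M$, and Theorem 3(i) applies. □

Thus no polynomial-size semidefinite relaxation of this polytope improves the order of the guarantee in [7].

## 5. Conclusion

For an irreducible symmetric cone of rank $r\ge2$ and dimension $n$, the operator interval encloses $\partial\Pi_K(0)$ with a loss of order $n/r$. The system (7) reduces the loss to $O(\log r)$. Since $4n\le r^5$ for $r\ge3$, the best loss among spectrahedral shadows of size at most $r^k$ is $\Theta(\log r)$ as $r\to\infty$, for every fixed $k\ge5$. At a KKT point, the role of $r$ is played by the largest defect of strict complementarity in one simple component.

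We have not optimized the constants. A bounded loss requires superpolynomial size, but the exact size it requires remains open.
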